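# Trading Cheeger's Square Root for a √log Factor by Reweighting: Applications to Small Sparse Cuts and Multiway Partitioning

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

On a graph with a cut of conductance $\phi$, spectral partitioning only promises conductance $O(\sqrt\phi)$. We show that iterated edge reweighting replaces this square root by a factor $O(\sqrt{\log s})$, where $s$ bounds the number of vertices in the sets sought. Given $s$ and a target conductance, a deterministic polynomial-time iteration produces one weighting that satisfies both a Cheeger inequality and its converse for the cuts of the original graph. The factor in this pair of inequalities is optimal.

Two bicriteria approximations follow, for any $0<\varepsilon\le1$. If a set $S$ of at most $s$ vertices has conductance $\phi$, we find a set of conductance $O(\varepsilon^{-1}\sqrt{\log 2s})\,\phi$ and volume $O(s^\varepsilon)\operatorname{vol}(S)$. We also match the optimal $k$-way normalized cut within a factor $O(\varepsilon^{-1}\sqrt{\log(2n/k)})$, using $\Omega(\varepsilon k(k/n)^\varepsilon)$ parts. For two parts, a Fiedler vector of the reweighted graph attains the $O(\sqrt{\log n})$ ratio of Arora, Rao and Vazirani.

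## 2 Introduction

Ratio cuts such as the normalized cut are usually approximated in one of two ways. Eigenvector and random walk methods are simple and adapt well to small or numerous clusters, but they lose a square root. Linear and semidefinite programs give true approximation ratios, but the best of these degrades from $\sqrt{\log n}$ to $\log n$ when the clusters become polynomially small.

Miller and Tolliver [17] proposed *spectral rounding*, which repeatedly lowers the weights of the edges across which a few smooth functions vary most. In their experiments it found better cuts than one-shot spectral partitioning. Their analysis concerns convergence and leaves the quality of the cut open. This suggests two questions. Can reweighting remove the square root on every graph? And can it improve on the convex programs?

We answer both for a new rule of this kind, the second in a bicriteria sense. The rule differs from that of [17] in two ways. Its smooth functions come from one step of inverse powering applied to the classes of a vertex coloring. It also averages its iterates, rather than running until the graph disconnects.

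### 2.1 Problems and Results

Let $G=(V,E,c)$ be a connected graph with $n\ge2$ vertices, $m$ edges, positive weights $c$, and weighted degrees $d_a$. Write $\operatorname{vol}(S)=\sum_{a\in S}d_a$, and let $\operatorname{cut}(S)$ be the weight of the set $\partial S$ of edges leaving $S$. The **conductance** of $S$ is $\Phi(S)=\operatorname{cut}(S)/\operatorname{vol}(S)$. The **normalized cut value** of a partition is the average conductance of its parts.

For a function $f:V\to\mathbb R$ and a second weighting $w$ of $E$, put
$$\|f\|^2=\sum_a d_af_a^2,\qquad \mathrm{TV}(f)=\sum_{ab\in E}c_{ab}|f_a-f_b|,\qquad \mathcal E_w(f)=\sum_{ab\in E}w_{ab}(f_a-f_b)^2 .$$
Only $\mathcal E_w$ depends on the new weights. Running times count operations on real numbers, with logarithms, square roots and eigenvectors computed exactly.

**Theorem 1.** *Let $0<\theta\le1$, let $1\le s\le n$ be an integer, and set $\Lambda=\ln(2s+1)$. After $O(m\log(3/\theta))$ deterministic polynomial-time reweightings, Algorithm 1 returns a positive weighting $w$ of $E$ such that*
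$$\mathrm{TV}(f^2)\le 3\|f\|\sqrt{\mathcal E_w(f)}+\frac{12}{\theta}\,\mathcal E_w(f)\qquad\text{for every } f,\tag{C}$$
$$\min_f\Big\{\frac{\mathcal E_w(f)}{\theta^2}+\|f-1_S\|^2\Big\}\le\frac{4\sqrt\Lambda}{\theta}\operatorname{cut}(S)\qquad\text{whenever } |S|\le s.\tag{B}$$

Inequality (C) is a Cheeger inequality: a nonnegative function with $\mathcal E_w(f)\le\theta^2\|f\|^2$ has a level set of conductance $O(\theta)$ in $G$. Inequality (B) is a converse in the style of Buser [8]: every set of at most $s$ vertices with conductance well below $\theta/\sqrt\Lambda$ is close to such a function. In §4.6 we show that the order $\sqrt\Lambda$ cannot be lowered.

**Theorem 2.** *Given $s\le n$ and $\phi,\varepsilon\in(0,1]$, suppose some set $S$ has $|S|\le s$ and $\Phi(S)\le\phi$. In deterministic polynomial time one can find a set $T$ with*
$$\Phi(T)=O\big(\varepsilon^{-1}\sqrt{\log 2s}\big)\,\phi,\qquad \operatorname{vol}(T)\le160\,s^\varepsilon\operatorname{vol}(S).$$

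**Theorem 3.** *Given $k\le n$ and $\phi,\varepsilon\in(0,1]$, suppose some partition into $k$ parts has normalized cut value at most $\phi$. For any positive integer $p\le2^{-30}\varepsilon k(k/n)^\varepsilon$, one can find in deterministic polynomial time a partition into $p$ parts of value $O\big(\varepsilon^{-1}\sqrt{\log(2n/k)}\big)\,\phi$.*

We have not optimized the constants.

### 2.2 Quality of Earlier Bounds

Guattery and Miller [12] showed that spectral cuts can be polynomially worse than optimal. For two parts the best known ratio is $O(\sqrt{\log n})$, due to Arora, Rao and Vazirani [3]. Section 5.1 recovers this ratio without semidefinite programming or their chaining argument.

For sets holding a $\delta$ fraction of the graph, the known ratios are $O(\log n)$ [19] and $O(\sqrt{\log n\log(1/\delta)})$ [5]. There are also ratios polylogarithmic in the size of the solution [1]. For $k$ parts, Louis and Makarychev [16] obtain $O(\sqrt{\log n\log k})$ for the largest conductance. These results lose at most a constant factor in the volume or in the number of parts.

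When $s$ or $k$ equals $n^\alpha$ for a fixed $0<\alpha<1$, however, none of these ratios is $o(\log n)$. Random walk algorithms [2, 15, 18] accept a polynomial loss in volume, as Theorem 2 does, but guarantee only conductance $O(\sqrt{\phi/\varepsilon})$. To our knowledge, Theorems 2 and 3 give the first ratios $o(\log n)$ in this range with an arbitrarily small polynomial loss. They give no improvement for sets of linear size.

Two earlier works also modify a graph so that its Laplacian reflects its cuts. Koutis and Le [14] use tree approximations and lose polylogarithmic factors. Goranci, Henzinger, Räcke and Sricharan [11] prove, by a fixed point argument, that some choice of resistances makes electrical routing $O(\log n)$-competitive. We do not settle their problem of computing those resistances.

Several of our ingredients are borrowed.

- Multiplicative updates of resistances come from Christiano et al. [10].
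- The sum of (4.2) over all vertices is a form of Ball's Markov cotype inequality [4].
- Entropy was used to control gradients of random walks in [6], and as a potential for partitioning in [13].
- Lemma 6 adapts the random walk argument of [2, 15, 18].

The main new step is to keep the entropy inequality local and feed its error term back into the reweighting. This is what makes (C) hold for functions of arbitrarily small support.

## 3 Preliminaries

Let $D=\operatorname{diag}(d)$ and $\langle f,g\rangle=f^TDg$. For a positive weighting $w$ with Laplacian $L$, let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $Lf=\lambda Df$. The degrees are always those of $G$. Define the **smoothing operator** and its quadratic form by
$$P=\theta^2(L+\theta^2D)^{-1}D,\qquad Q_w(g)=\langle g,(I-P)g\rangle .$$

**Lemma 1.** *The matrix $P$ is stochastic and self-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues $\theta^2/(\theta^2+\lambda_i)$. For any $g$, the function $u=Pg$ satisfies*
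$$\sum_b w_{ab}(u_b-u_a)=\theta^2d_a(u_a-g_a)\qquad(a\in V),\tag{3.1}$$
*and it attains the minimum in*
$$Q_w(g)=\min_f\big\{\theta^{-2}\mathcal E_w(f)+\|f-g\|^2\big\}.\tag{3.2}$$

*Proof.* Equation (3.1) restates the definition of $P$. Applied at a vertex where $u$ is smallest, it shows that $g\ge0$ implies $u\ge0$. Also $P1=1$ and $DP$ is symmetric. The eigenvalues follow by applying $P$ to the generalized eigenvectors. Finally, (3.1) is the stationarity condition for the convex problem in (3.2), and substituting $u$ gives the value $\|g\|^2-\langle g,u\rangle$. □

Let $H$ be the graph, with loops, whose adjacency matrix is $DP$. It has the same degrees as $G$, and $Q_w$ is its Laplacian quadratic form. Conductance in $H$ is therefore $\Phi_H(S)=Q_w(1_S)/\operatorname{vol}(S)$, and (B) says
$$\Phi_H(S)\le4\sqrt\Lambda\,\Phi(S)/\theta\qquad\text{whenever }|S|\le s.\tag{3.3}$$

We round functions using the co-area identities
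$$\int_0^\infty\operatorname{cut}\{f^2>t\}\,dt=\mathrm{TV}(f^2),\qquad\int_0^\infty\operatorname{vol}\{f^2>t\}\,dt=\|f\|^2.\tag{3.4}$$
They show that a nonzero $f\ge0$ has a level set with $\Phi\le\mathrm{TV}(f^2)/\|f\|^2$. Applied in $H$ together with Cauchy–Schwarz, they give the usual Cheeger sweep: some level set inside the support of $f$ has $\Phi_H\le\sqrt{2Q_w(f)}/\|f\|$.

## 4 Spectral Rounding with Entropy

Section 4.1 defines the iteration, which assigns each edge a load. Sections 4.2 and 4.3 prove two inequalities, valid for every weighting, in which the loads appear as error terms. Section 4.4 bounds the average load of each edge, and §4.5 combines these facts.

### 4.1 The Algorithm

Put $N=2s$. Fix a family of $O(n^2)$ colorings $\chi:V\to\{1,\dots,N\}$ in which any two distinct vertices receive the same color with probability at most $1/N$. The universal hash family of Carter and Wegman [9] has this property. We write $\mathbb E_\chi$ for the exact average over the family.

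We describe a weighting by **lengths** $\ell_e>0$, with $w_e=c_e/\ell_e$. Each coloring gives $N$ functions $P1_{\chi^{-1}(j)}$, which play the role of the valuations in [17]. Their values at a vertex $a$ form a probability vector $p_a^\chi\in\mathbb R^N$. Define
$$\Psi(p)=\sum_{j=1}^N\int_0^{p_j}\ln(1+Nt)\,dt,\qquad h_a=\frac1\Lambda\,\mathbb E_\chi\Psi(p_a^\chi).$$
For an edge $e=ab$, define
$$\delta_e^2=\mathbb E_\chi\|p_a^\chi-p_b^\chi\|_1^2,\qquad \sigma_e^2=\frac{\delta_e^2}{4\Lambda}+(h_a-h_b)^2,\qquad x_e=\frac{\sigma_e}{\theta\ell_e}.$$
We call $x_e$ the **load** of $e$. It satisfies
$$w_e\sigma_e=\theta c_ex_e,\qquad w_e\sigma_e^2=\theta^2c_e\ell_ex_e^2.\tag{4.1}$$

**Algorithm 1** `Reweight`$(G,\theta,s)$

1. Set $\ell_e=1$ for every edge.
2. Compute the loads, and set the step size $\eta=1/\big(2\max\{1,\max_ex_e^2\}\big)$.
3. Record $(\eta,\ell)$. Then replace each $\ell_e$ by $\ell_e(1-\eta+\eta x_e^2)$.
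4. If the recorded step sizes sum to less than $\ln(3/\theta)$, return to step 2.
5. Let $\bar\ell$ be the $\eta$-weighted average of the recorded lengths. Return $w=c/\bar\ell$.

### 4.2 Entropy: a reweighting function

The first lemma limits how much length a step can add in any part of the graph.

**Lemma 2.** *For any lengths we have $0\le h\le1$, and for every $g\ge0$,*
$$\sum_{e=ab}c_e\ell_ex_e^2\,(g_a+g_b)\le3\sum_ad_ag_a+\frac3\theta\sum_{e=ab}c_ex_e|g_a-g_b|.$$

*Proof.* On the probability simplex, each integrand in $\Psi$ and each entry of $\nabla\Psi$ lies in $[0,\Lambda]$. Hence $0\le\Psi\le\Lambda$ and $0\le h\le1$. By Cauchy–Schwarz, the Hessian satisfies
$$z^T\nabla^2\Psi(p)\,z=\sum_j\frac{z_j^2}{p_j+1/N}\ge\tfrac12\|z\|_1^2 .$$
Fix $\chi$ and drop it from the notation. Taylor's formula gives
$$\Psi(p_b)-\Psi(p_a)\ge\nabla\Psi(p_a)\cdot(p_b-p_a)+\tfrac14\|p_b-p_a\|_1^2 .$$

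Multiply by $w_{ab}$ and sum over $b$. By (3.1), the linear terms add up to
$$\theta^2d_a\,\nabla\Psi(p_a)\cdot(p_a-\mathbf e_{\chi(a)})\ge-\theta^2d_a\Lambda,$$
where $\mathbf e_j$ is the $j$th coordinate vector. Averaging over $\chi$ and dividing by $\Lambda$, we obtain
$$\sum_bw_{ab}(h_b-h_a)\ge-\theta^2d_a+\sum_bw_{ab}\frac{\delta_{ab}^2}{4\Lambda}.\tag{4.2}$$

Next use $h_b^2-h_a^2=2h_a(h_b-h_a)+(h_b-h_a)^2$. Since $0\le h_a\le1$, inequality (4.2) implies
$$\sum_bw_{ab}(h_b^2-h_a^2)\ge-2\theta^2d_a+\sum_bw_{ab}(h_b-h_a)^2 .$$
Add this to (4.2) and write $\psi=h+h^2$. Then
$$\sum_bw_{ab}\sigma_{ab}^2\le3\theta^2d_a+\sum_bw_{ab}(\psi_b-\psi_a).$$

Multiply by $g_a$ and sum over $a$. The last term becomes $-\sum_{e=ab}w_e(g_a-g_b)(\psi_a-\psi_b)$, and $|\psi_a-\psi_b|\le3|h_a-h_b|\le3\sigma_e$. Applying (4.1) and dividing by $\theta^2$ finishes the proof. □

### 4.3 Reweighting for Multiple Valuations

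We use only $2s$ colors, which keeps $\Lambda$ independent of $n$. This is still enough to detect the mass that escapes from any set of $s$ vertices.

**Lemma 3.** *For any lengths and any $S$ with $|S|\le s$,*
$$Q_w(1_S)\le\frac{2\sqrt\Lambda}{\theta}\sum_{e\in\partial S}c_ex_e .$$

*Proof.* Fix $\chi$. Let $Z\supseteq S$ be the set of vertices whose color occurs in $S$, and let $u=P1_Z$. Then $u_a$ is the mass that $p_a^\chi$ gives to $\chi(S)$, so $|u_a-u_b|\le\frac12\|p_a^\chi-p_b^\chi\|_1$. Summing (3.1) over $a\in S$, the edges inside $S$ cancel, leaving
$$\theta^2\sum_{a\in S}d_a\sum_{v\notin Z}P_{av}=\sum_{a\in S,\ b\notin S}w_{ab}(u_a-u_b)\le\frac12\sum_{ab\in\partial S}w_{ab}\|p_a^\chi-p_b^\chi\|_1 .$$

A vertex outside $S$ lies in $Z$ with probability at most $s/N=1/2$. The average of the left side over $\chi$ is therefore at least $\theta^2Q_w(1_S)/2$. By Jensen's inequality, the average of the right side is at most $\frac12\sum_{e\in\partial S}w_e\delta_e$. Now use $\delta_e\le2\sqrt\Lambda\,\sigma_e$ and (4.1). □

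### 4.4 Termination

Let $\tau$ be the sum of the step sizes, and let $\operatorname{avg}$ denote the $\eta$-weighted average over the steps.

**Lemma 4.** *Algorithm 1 stops after $O(m\log(3/\theta))$ steps. When it stops, every edge satisfies*
$$\operatorname{avg}x_e\le2,\qquad\bar\ell_e\le1+\operatorname{avg}(\ell_ex_e^2).$$

*Proof.* Since $\delta_e\le2$ and $\Lambda\ge1$, we have $\sigma_e^2\le2$. A length can therefore increase only while it is below $\sqrt2/\theta$, and it increases by a factor of at most $3/2$. So $0<\ell_e\le3/\theta$ throughout.

Both $\eta$ and $\eta x_e^2$ are at most $1/2$, so
$$\ln(1-\eta+\eta x_e^2)\ge\ln(1-\eta)+\ln(1+\eta x_e^2)\ge-1.4\,\eta+0.8\,\eta x_e^2 .$$
Summing over any initial sequence of steps gives
$$0.8\sum\eta x_e^2\le1.4\sum\eta+\ln(3/\theta).\tag{4.3}$$

Each step adds $1/2$ either to $\sum\eta$ or to one of the $m$ sums $\sum\eta x_e^2$. Since $\sum\eta\le\ln(3/\theta)+1/2$, inequality (4.3) bounds the number of steps as claimed.

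At the end $\tau\ge\ln(3/\theta)>1$. Then (4.3) gives $\operatorname{avg}x_e^2\le3$, so $\operatorname{avg}x_e\le2$.

Finally, a step changes $\ell_e$ by $\eta(\ell_ex_e^2-\ell_e)$. These changes sum to more than $-1$, because $\ell_e$ starts at $1$ and stays positive. Dividing by $\tau$ gives the second inequality. □

### 4.5 From Iterates to a Single Weighting

We do not need the iterates to converge, because both bounds survive averaging of the lengths.

*Proof of Theorem 1.* The function $(z,\ell)\mapsto z^2/\ell$ is jointly convex for $\ell>0$. So the expression minimized in (3.2) is jointly convex in $(f,\ell)$, and its minimum $Q_{c/\ell}(g)$ is convex in $\ell$. For $|S|\le s$, Lemmas 3 and 4 now give
$$Q_{c/\bar\ell}(1_S)\le\operatorname{avg}Q_{c/\ell}(1_S)\le\frac{4\sqrt\Lambda}{\theta}\operatorname{cut}(S),$$
which is (B).

For (C), average Lemma 2 over the steps with $g=f^2$. By Lemma 4 and the identity $\sum_{e=ab}c_e(f_a^2+f_b^2)=\|f\|^2$,
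$$\sum_{e=ab}c_e\bar\ell_e(f_a^2+f_b^2)\le4\|f\|^2+\frac6\theta\,\mathrm{TV}(f^2).$$
Cauchy–Schwarz with $w=c/\bar\ell$ then gives
$$\mathrm{TV}(f^2)^2\le\mathcal E_w(f)\sum_{e=ab}c_e\bar\ell_e(f_a+f_b)^2\le8\,\mathcal E_w(f)\|f\|^2+\frac{12}\theta\,\mathcal E_w(f)\,\mathrm{TV}(f^2).$$
For nonnegative numbers, $y^2\le\alpha+\beta y$ implies $y\le\sqrt\alpha+\beta$. This proves (C). □

### 4.6 Sharpness on the Hypercube

Inequality (C) implies the following with $A=14$:
$$\mathrm{TV}(f^2)\le A\big(\theta\|f\|^2+\mathcal E_w(f)/\theta\big)\qquad\text{for every }f.\tag{4.4}$$
Even this weaker form forces a factor of order $\sqrt{\log s}$ in (B), however the weighting is chosen.

**Proposition 1.** *Let $G$ be the cube $\{\pm1\}^r$ with unit weights, let $A\ge1$, and let $\theta=1/(25A\sqrt r)$. Suppose $w$ satisfies (4.4), and $Q_w(1_S)\le K\operatorname{cut}(S)/\theta$ for every coordinate half $S$. Then $K\ge\sqrt r/(5000A)$.*

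*Proof.* Let $\mathbb E$ denote the average over the $n=2^r$ vertices, and put $\beta=2K/(\theta r)$. Each coordinate function $z_i$ has $Q_w(z_i)\le2Kn/\theta=\beta rn$. Averaging over signs, some $X=r^{-1/2}\sum_i\pm z_i$ has $Q_w(X)\le\beta rn$. By (3.2), the function $g=PX$ satisfies $\mathcal E_w(g)\le\beta\theta^2rn$ and $\mathbb E(g-X)^2\le\beta$.

Let $[\,\cdot\,]$ denote truncation to $[-1,1]$, and set $f=2+[g]$. Since $\mathbb EX^2=1$ and $\mathbb EX^4\le3$, Hölder's inequality gives $\mathbb E|X|\ge3^{-1/2}$. Hence $\mathbb E(X[X])\ge\mathbb E|X|-1/4>0.3$, and so $\mathbb E(Xf)\ge0.3-\sqrt\beta$.

Summing the differences of $f$ along the edges, each in the direction of increasing $X$, shows that $\mathrm{TV}(f)\ge n\sqrt r\,\mathbb E(Xf)$. As $1\le f\le3$, inequality (4.4) gives
$$2n\sqrt r\,(0.3-\sqrt\beta)\le\mathrm{TV}(f^2)\le A\theta rn(9+\beta)=\frac{9+\beta}{25}\,n\sqrt r .$$
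This fails if $\beta\le0.01$. Therefore $K>\theta r/200=\sqrt r/(5000A)$. □

## 5 Evaluating the Cuts

Throughout this section, $w$ is the output of Algorithm 1, and $P$, $H$ and $\lambda_i$ are defined from it.

### 5.1 Two-way Cuts

Let $\Phi^*$ be the least conductance of a set with at most half the total volume.

**Corollary 1.** *If $G$ has $k$ disjoint sets, each with at most $s$ vertices and conductance at most $\theta/(16\sqrt\Lambda)$, then $\lambda_k\le\theta^2$. If $s=n$ and $\theta\ge16\sqrt\Lambda\,\Phi^*$, then sweeping an eigenvector for $\lambda_2$ gives a set with at most half the volume and conductance at most $15\theta$ in $G$.*

*Proof.* By (3.3), the given sets $S_i$ have $\Phi_H(S_i)\le1/4$. Any $g=\sum_i\alpha_i1_{S_i}$ therefore has
$$Q_w(g)\le2\sum_i\alpha_i^2Q_w(1_{S_i})\le\|g\|^2/2 .$$
The min–max principle and Lemma 1 give $\lambda_k/(\lambda_k+\theta^2)\le1/2$, that is, $\lambda_k\le\theta^2$.

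For the second claim, apply this to an optimal set and its complement. Let $z$ be an eigenvector for $\lambda_2$, signed so that $\{z>0\}$ has at most half the volume. Then $f=\max(z,0)$ satisfies $\mathcal E_w(f)\le f^TLz=\lambda_2\|f\|^2$. By (C), $\mathrm{TV}(f^2)\le15\theta\|f\|^2$. Now use (3.4). □

Try $\theta=1,\frac12,\frac14,\dots$ down to $\min_ec_e/\operatorname{vol}(V)$, and keep the best sweep cut. Its conductance is at most $480\sqrt{\ln(2n+1)}\,\Phi^*$. When $16\sqrt\Lambda\,\Phi^*>1$ this bound is trivial, since conductance never exceeds $1$. The two-way normalized cut is approximated within twice this ratio.

### 5.2 Small Sparse Cuts

Inequality (3.3) carries sparse cuts from $G$ to $H$. The next lemma carries them back, and it needs only constant conductance in $H$. So a square root lost in $H$ does no harm.

**Lemma 5.** *From a set $T$ with $\Phi_H(T)\le1/64$, one can compute a set $T'$ with $\Phi(T')\le7\theta$ and $\operatorname{vol}(T'\triangle T)\le\operatorname{vol}(T)/4$. Disjoint sets $T$ give disjoint sets $T'$.*

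*Proof.* Let $u=P1_T$. By (3.2), both $\mathcal E_w(u)/\theta^2$ and $\|u-1_T\|^2$ are at most $\operatorname{vol}(T)/64$. For $\frac12\le t<\frac34$, the set $\{u>t\}$ differs from $T$ only where $|u-1_T|>1/4$. This region has volume at most $\operatorname{vol}(T)/4$.

Let $f$ be $u-\frac12$ truncated to $[0,\frac14]$. Then $\|f\|^2\le\frac5{64}\operatorname{vol}(T)$ and $\mathcal E_w(f)\le\theta^2\operatorname{vol}(T)/64$, so (C) gives $\mathrm{TV}(f^2)\le0.3\,\theta\operatorname{vol}(T)$.

As $f^2\le1/16$, identity (3.4) yields some $t\in[\frac12,\frac34)$ with $\operatorname{cut}\{u>t\}\le4.8\,\theta\operatorname{vol}(T)$. Take $T'=\{u>t\}$, whose volume is at least $\frac34\operatorname{vol}(T)$.

For disjoint sets $T$, the functions $P1_T$ sum to at most $1$. At each vertex, at most one of them exceeds $1/2$. □

Fix $\gamma=2^{-18}\varepsilon$.

**Lemma 6.** *Given $U\subseteq V$, one can compute in polynomial time a list of subsets of $V\setminus U$, each with $\Phi_H\le1/64$, with the following property. For every $R\subseteq V\setminus U$ with $|R|\le s$ and $\Phi_H(R)\le\gamma$, some listed set has volume at most $128\,s^\varepsilon\operatorname{vol}(R)$.*

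*Proof.* Let $M$ be $P$ with the rows and columns indexed by $U$ set to zero. It is substochastic and self-adjoint, with spectrum in $[0,1]$. Put $t=\lceil2^{15}\ln(8s)\rceil$. For each $v\notin U$ and $0\le i<t$, list the nonempty level sets of $M^i(1_v/d_v)$ at positive thresholds that have $\Phi_H\le1/64$.

Given $R$, put $\beta=(1-\gamma)^t$. We have $\langle1_R,M1_R\rangle\ge(1-\gamma)\operatorname{vol}(R)$, so Jensen's inequality on the spectrum gives
$$\langle1_R,M^t1_R\rangle\ge\beta\operatorname{vol}(R).$$
Vertices of degree below $\beta\operatorname{vol}(R)/(2s)$ contribute less than $\beta\operatorname{vol}(R)/2$ to the left side. Hence some $v\in R$ has both $d_v\ge\beta\operatorname{vol}(R)/(2s)$ and $(M^t1_R)_v\ge\beta/2$.

Let $g_i=M^i(1_v/d_v)$. These functions are nonnegative, satisfy $\langle g_i,1\rangle\le1$, and have nonincreasing norms. Since $\langle g_t,1_R\rangle\ge\beta/2$,
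$$\|g_0\|^2\le\frac{2s}{\beta\operatorname{vol}(R)},\qquad\|g_t\|^2\ge\frac{\beta^2}{4\operatorname{vol}(R)} .$$
So for some $i<t$, the function $g=g_i$ satisfies
$$\frac{\langle g,Mg\rangle}{\|g\|^2}\ge\frac{\|Mg\|^2}{\|g\|^2}\ge\Big(\frac{\beta^3}{8s}\Big)^{1/t}\ge1-3\gamma-\frac{\ln(8s)}t\ge1-2^{-14}.$$
As $g$ vanishes on $U$, this says $Q_w(g)\le2^{-14}\|g\|^2$.

Let $f=\max(g-\|g\|^2/4,\,0)$. Pointwise $f^2\ge g^2-\frac12\|g\|^2g$, so $\|f\|^2\ge\|g\|^2/2$. Also $Q_w(f)\le Q_w(g)$. The Cheeger sweep thus finds a level set with $\Phi_H\le1/64$, and this set is on the list.

By Markov's inequality, its volume is at most $4/\|g\|^2\le16\beta^{-2}\operatorname{vol}(R)$. Finally, $\beta^{-2}\le e^{4\gamma t}\le(8s)^\varepsilon\le8s^\varepsilon$. □

*Proof of Theorem 2.* Put $\theta=4\sqrt\Lambda\,\phi/\gamma$. If $\theta>1$, return a vertex of least degree. Otherwise run Algorithm 1, so that $\Phi_H(S)\le\gamma$ by (3.3). Apply Lemma 6 with $U=\emptyset$, choose the listed set of least volume, and apply Lemma 5. The result has conductance at most $7\theta$ and volume at most $\frac54\cdot128\,s^\varepsilon\operatorname{vol}(S)$. □

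### 5.3 Multiway Normalized Cuts

*Proof of Theorem 3.* We may assume $k\ge4$, as otherwise no $p$ qualifies. Put $s=\lfloor4n/k\rfloor$. By Markov's inequality, at least $k/2$ parts $S_i$ of the assumed partition have both $\Phi(S_i)\le4\phi$ and $|S_i|\le s$.

Put $\theta=64\sqrt\Lambda\,\phi/\gamma$. If $\theta>1$, any partition into $p$ parts will do. Otherwise run Algorithm 1, so that these parts have $\Phi_H(S_i)\le\gamma/4$.

Start with $U=\emptyset$. While the list from Lemma 6 is nonempty, select its set $T$ of least volume, add $T$ to $U$, and recompute the list. The selected sets are disjoint.

To count them, call $S_i$ *alive* while $\operatorname{vol}(S_i\cap U)\le\frac\gamma4\operatorname{vol}(S_i)$. If $S_i$ is alive, then $R=S_i\setminus U$ has at least half its volume, and the cut of $R$ in $H$ is at most $\frac\gamma2\operatorname{vol}(S_i)$. So $\Phi_H(R)\le\gamma$. Hence the list is nonempty, and the selected set satisfies $\operatorname{vol}(T)\le128\,s^\varepsilon\operatorname{vol}(S_i)$ for every living $S_i$. Because the parts are disjoint,
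$$\sum_{i\text{ alive}}\frac{\operatorname{vol}(T\cap S_i)}{\operatorname{vol}(S_i)}\le128\,s^\varepsilon .$$

No part is alive when the process stops, so each has contributed more than $\gamma/4$ to these sums in total. The number of selected sets is therefore at least
$$\frac{(k/2)(\gamma/4)}{128\,s^\varepsilon}\ge2^{-30}\varepsilon k\,(k/n)^\varepsilon\ge p .$$

Apply Lemma 5 to $p$ of them, obtaining disjoint sets of conductance at most $7\theta$ in $G$. Add all remaining vertices to the set of largest volume. The cut of this enlarged set is at most the sum of the other $p-1$ cuts, so its conductance is at most $7\theta(p-1)$. The normalized cut value is thus at most $14\theta=O\big(\varepsilon^{-1}\sqrt{\log(2n/k)}\big)\,\phi$. □

For comparison, the sharp higher-order Cheeger inequality [7] keeps all $k$ sets but retains the square root. We leave open whether the ratio in Theorem 3 can be attained with $\Omega(k)$ parts.
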